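# Adiabatic Persistent Sampling: The Quantum Complexity of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of computing an $\varepsilon$-equilibrium of an $m\times n$ zero-sum game from quantum queries to its payoff matrix. The usual method alternates between sampling two coupled Gibbs distributions and updating their parameters, and classically takes $\tilde O((m+n)/\varepsilon^2)$ time. Quantum sampling reduces the dimension factor to $\sqrt{m+n}$, but the best known algorithms pay $\varepsilon^{-2.5}$ for it, and the true dependence on $\varepsilon$ has been open. We give an algorithm with cost $\tilde O(\sqrt{m+n}/\varepsilon^2)$. We also prove that this many queries are necessary, up to logarithmic factors, whenever both dimensions exceed $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$. The algorithm samples both distributions incompletely: it keeps persistent estimates on logarithmically many time-scales and corrects the fast ones with only a few samples. A long-memory parameter update makes the distributions move slowly on all these time-scales at once, which keeps the sampling errors from accumulating.

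## 1 Introduction

Zero-sum matrix games are a basic model in optimization, learning theory and economics, and they are a normal form for linear programming. We study the cost of finding an $\varepsilon$-equilibrium when the $m\times n$ payoff matrix is accessed entry by entry. The standard procedure, due to Grigoriadis and Khachiyan [1], gives each player a Gibbs distribution over actions and updates its parameter with samples from the opponent's distribution. It takes $\tilde O((m+n)/\varepsilon^2)$ time, nearly all of which is spent on sampling.

Quantum computers can sample faster. Li, Chakrabarti and Wu [2] obtained the bound $\tilde O(\sqrt{m+n}/\varepsilon^4)$, and van Apeldoorn and Gilyén [3] obtained $\tilde O(\sqrt{m+n}/\varepsilon^3)$. The best bounds we are aware of are $\tilde O(\sqrt{m+n}/\varepsilon^{2.5}+\varepsilon^{-3})$, by Bouland, Getachew, Jin, Sidford and Tian [4], and $\tilde O(\sqrt{m+n}/\varepsilon^{2.5})$, by Gao, Ji, Li and Wang [5]. The factor $\sqrt{m+n}$ is necessary because the problem contains unstructured search. These results leave open whether the speedup in dimension must be paid for in accuracy, and what the optimal exponent of $1/\varepsilon$ is.

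We show that the exponent is $2$, by an algorithm that we call *Adiabatic Persistent Sampling* (APS). Its name and its emphasis on slow change come from the adiabatic persistent contrastive divergence of Jang, Choi, Yi and Shin [6], a method for learning graphical models with latent variables. Their method also couples two expensive Gibbs expectations, and it computes neither accurately in any single iteration. It carries the estimates forward, refreshes them with a few samples, and separates time-scales so that errors in one step do not misdirect the other. Their theorem is asymptotic and has two time-scales. We keep estimates on $O(\log(1/\varepsilon))$ time-scales, and we design the parameter update to enforce a quantitative form of slowness on each of them.

We complement APS with a matching lower bound. It applies to algorithms that output the strategies, as those in [3, 4, 5] do, and it requires both dimensions to be somewhat larger than $\varepsilon^{-2}$. We do not determine the complexity for smaller $\varepsilon$, or that of estimating only the value of the game.

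The closest earlier works are [4, 5]. The first already exploits slow change of the Gibbs distributions, by reusing an upper bound on them. The second combines optimistic updates [8] with the fact that $k$ samples from $N$ weights cost about $\sqrt{Nk}$ weight evaluations [7]. Both amount to $1/\varepsilon$ batches of $1/\varepsilon$ samples, at cost $1/\varepsilon$ per evaluation. APS draws about the same number of samples, but puts most of them in a few large batches. Several of its ingredients are borrowed. Sampling from differences of iterates is due to Carmon, Jin, Sidford and Tian [9]. Our dyadic indexing is Fenwick's [10], and tree-structured variance reduction appears in [11]. The convexity argument for our update resembles that of Zames and Falb [12], and Lemma B.3 is a discrete chaining bound in the style of [13]. The two debiasing devices come from [14] and [15]. The main new step is to match a long-memory update to a dyadic predictor so that the dissipation of the former pays for the errors of the latter.

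Other work treats sparse matrices [3] or tall linear programs at high precision [17]. Those regimes are different from ours. Lower bounds for linear programming by composing query problems go back to [16], and we follow that approach with a different hard instance.

## 2 Preliminaries

### 2.1 Zero-sum game

**Equilibrium.** Let $A\in[-1,1]^{m\times n}$ and $N=m+n$. Probability vectors $x,y$ form an *$\varepsilon$-equilibrium* if
$$\max_i (Ay)_i-\min_j (A^\top x)_j\le\varepsilon .$$

**Computational model.** A query is one use of the unitary $|i,j,b\rangle\mapsto|i,j,b\oplus A_{ij}\rangle$. For running time we allow classical memory that can be read in superposition, as in [3, 4, 5]. We charge unit cost for memory accesses, gates and elementary operations on real numbers. The query bounds do not depend on these conventions.

**Unnormalized form.** It will be convenient to avoid partition functions. Let $P_{ij}=(A_{ij}+3)/4\in[1/2,1]$. For $z=(x,y)\in\mathbb R^N_+$, define
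$$F(z)=c+Bz,\qquad c=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix},\qquad B=\begin{pmatrix}0&-P\\P^\top&0\end{pmatrix}.$$
Since $B$ is skew-symmetric, $\langle F(z),z-v\rangle=\langle F(v),z-v\rangle$, which is affine in $z$. We write $\|\cdot\|$ for the $\ell_1$-norm, so that $\|Bz\|_\infty\le\|z\|$. The next lemma is the classical reduction of games to linear programs.

**Lemma 2.1.** *(i) There is $z^*\ge0$ with $\|z^*\|\le4$ such that $\langle F(z),z-z^*\rangle\ge0$ for all $z\ge0$.*

*(ii) Let $0\le\gamma\le1/4$. If $z=(x,y)\ge0$ satisfies $\langle c,z\rangle\le\gamma$ and $F(z)\ge-\gamma\mathbf 1$, then $(x/\|x\|,y/\|y\|)$ is a $48\gamma$-equilibrium.*

*Proof.* (i) Divide an optimal pair for $P$ by the value of $P$, which is at least $1/2$. The result $z^*$ satisfies $F(z^*)\ge0$ and $\langle F(z^*),z^*\rangle=0$.

(ii) We have $Py\le(1+\gamma)\mathbf 1$, $P^\top x\ge(1-\gamma)\mathbf 1$ and $1-\gamma\le\|x\|\le\|y\|+\gamma$. Hence $\|y\|\ge1/2$, and the gap for $P$ is at most $\frac{1+\gamma}{\|y\|}-\frac{1-\gamma}{\|y\|+\gamma}\le12\gamma$. The gap for $A$ is four times the gap for $P$. ∎

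### 2.2 Multiple time-scales

**Dyadic times.** Fix $T=2^J$ with $J\ge1$, and let $\Lambda=\lceil\log_2(NT)\rceil$. The *scale* $\ell_\tau$ of a time $\tau\in\{1,\dots,T\}$ is the largest power of two dividing $\tau$. Put
$$\tau^-=\tau-\ell_\tau,\qquad r_\tau=\sqrt{\ell_\tau/T},\qquad I_\tau=[\tau-\ell_\tau,\ \tau+\ell_\tau+1]\cap[0,T],$$
where intervals of times consist of integers. We use three elementary facts.

- **(T1)** At most $T/\ell$ times have scale $\ell$. Hence $\sum_\tau r_\tau^2\le J+1$.
- **(T2)** An integer lies in at most two intervals $I_\tau$ of any given scale.
- **(T3)** Each $\sigma$ equals $\tau^-$ for at most $J+1$ times $\tau$. If $\sigma=\tau^-\ge1$, then $(\sigma^-,\tau]\subset I_\sigma$.

**Block averages.** For a sequence $z_1,z_2,\dots$, define
$$\mu_0=0,\qquad \mu_\tau=\frac1{\ell_\tau}\sum_{\tau^-<s\le\tau}z_s,\qquad d_\tau=\mu_\tau-\mu_{\tau^-}.$$
Thus $d_\tau$ corrects a slow average to a faster one. Let $\mathcal A(t)=\{\tau\ge1:\tau<t\le\tau+\ell_\tau\}$. This set consists of the nonzero terms of $t-1,\ (t-1)^-,\ ((t-1)^-)^-,\dots$, and it contains at most one time of each scale. We have
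$$\sum_{\tau\in\mathcal A(t)}(t-\tau^-)\,d_\tau=\sum_{s=1}^{t-1}z_s+\mu_{t-1}.\tag{1}$$
Indeed, $L_\tau=\sum_{s=1}^{\tau}z_s+(t-\tau)\mu_\tau$ satisfies $L_0=0$ and $L_\tau-L_{\tau^-}=(t-\tau^-)d_\tau$, so the left side telescopes to $L_{t-1}$. The right side of (1) is a prediction of $z_1+\dots+z_t$ made before $z_t$ is known.

## 3 Adiabatic persistent sampling

This section describes the algorithm and then states its guarantee.

### 3.1 Algorithm description

Following the terminology of [6], the E step estimates expectations and the M step updates the canonical parameter $\theta_t\in\mathbb R^N$. Only the sparse vectors $\hat d_t$ are stored. The vectors $G_t,\theta_t,z_t$ are defined by them, and are evaluated one coordinate at a time, in superposition.

> **Algorithm 1 (APS).** Input: $T=2^J$ and a step-size $\eta$. For $t=1,\dots,T$:
>
> */\* M step, implicit \*/*
>
> **M.1.** Let $\displaystyle G_t=tc+\sum_{\tau\in\mathcal A(t)}(t-\tau^-)\,B\hat d_\tau$.
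>
> **M.2.** Define $\theta_t$ and $z_t$ by
> $$\theta_t+\frac{\theta_{t-1}}2+\frac{\theta_{t-2}}3+\dots+\frac{\theta_1}t=-\eta\,G_t,\qquad z_t(i)=\frac{e^{\theta_t(i)}}N.\tag{2}$$
>
> */\* E step \*/*
>
> **E.1.** Let $h=r_t/\ell_t^2$, and draw thresholds $U_i\in(0,1]$ by hashing. Use quantum search to list a set of indices containing every $i$ with $2w_t(i)\ge hU_i$.
>
> **E.2.** For each listed $i$, compute an estimate $X_i$ of $d_t(i)$ and set
> $$\hat d_t(i)=\operatorname{sign}(X_i)\,\max\{|X_i|,h\}\,\mathbf 1\{|X_i|\ge hU_i\}.\tag{3}$$
> Set all other coordinates of $\hat d_t$ to zero.
>
> **Output:** the two parts of $\hat d_T$, each normalized to sum to one.

**E step.** Here $w_t(i)\ge|d_t(i)|$ is an envelope that can be evaluated up to a constant factor. It is defined in Appendix B, together with $X_i$. Rule (3) is randomized rounding to a sparse vector. A typical time of scale $\ell$ uses about $\ell^2$ samples, up to logarithmic factors. In particular, a typical odd iteration uses only polylogarithmically many.

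**M step.** By (1), $G_t$ estimates $F(z_1)+\dots+F(z_t)$. The vector $\hat d_\tau$ stays in this estimate for $\ell_\tau$ iterations and is then superseded by one of a slower scale. Ordinary multiplicative weights would set $\theta_t=-\eta G_t$. The harmonic sum in (2) costs only a logarithmic factor, and it damps oscillation at every frequency.

### 3.2 Convergence analysis

**Theorem 1.** *For every $\varepsilon\in(0,1]$, one can choose $T$ and $\eta$ so that APS outputs an $\varepsilon$-equilibrium, as two explicit sparse vectors, with probability at least $2/3$. Its number of queries and its running time are at most*
$$\frac{\sqrt{m+n}}{\varepsilon^2}\ \mathrm{polylog}\frac{m+n}{\varepsilon}.$$

The bound has no additive term in $1/\varepsilon$. We outline the argument here and give the full proof in Appendices A and B.

**Proof sketch.** We take $T=\tilde O(1/\varepsilon)$ and $\eta$ inverse polylogarithmic. The update (2) has a relative-entropy Lyapunov function whose dissipation controls
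$$\sum_{s<t}\frac{\|z_t-z_s\|^2}{(t-s)^2}.$$
This sum in turn controls $\sum_\tau D_\tau^2$, where $D_\tau$ is the diameter of the trajectory on $I_\tau$. A polylogarithmic bound on it is the adiabatic property that we need: in $\ell$ steps the iterates typically move by about $\sqrt{\ell/T}$, for every $\ell$.

The sampling error that $\hat d_\tau$ contributes to $G_t$ is proportional to a local displacement of the trajectory. This error is later withdrawn. After summation by parts, it is therefore multiplied by another local displacement, and not by the distance to the solution. The total error is thus of order $1+\sum_\tau D_\tau^2$, which the dissipation absorbs.

Scale $\ell$ has at most $T/\ell$ batches, each needing about $\sqrt{N\ell^2}$ coordinate evaluations. This gives $\tilde O(\sqrt N\,T)$ evaluations in all. The same count shows that the entire history of one coordinate can be evaluated at cost $\tilde O(T)$.

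## 4 Lower bound

The next result shows that Theorem 1 is tight.

**Theorem 2.** *There are constants $\varepsilon_0,C>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\min\{m,n\}\ge C\varepsilon^{-2}\log^5(1/\varepsilon)$. A quantum algorithm that outputs an $\varepsilon$-equilibrium of every $m\times n$ game with probability at least $2/3$ must make*
$$\Omega\!\left(\frac{\sqrt{m+n}}{\varepsilon^2\log^{3/2}(1/\varepsilon)}\right)$$
*queries.*

The hard game hides about $\varepsilon^{-2}$ special rows, each with an average advantage of order $\varepsilon$. Hadamard columns force a good strategy to spread its mass over many of them. Locating these rows takes about $\sqrt m/\varepsilon$ row tests, and each test takes about $1/\varepsilon$ queries. Appendix C contains the proof.

## 5 Conclusion

The quantum query complexity of finding an $\varepsilon$-equilibrium of a large zero-sum game is $\tilde\Theta(\sqrt{m+n}/\varepsilon^2)$. The full quadratic speedup in dimension is therefore available with the classical dependence on accuracy. The upper bound comes from persistent estimates on many time-scales, together with an update that moves slowly on each. It would be interesting to know whether this approach extends to semidefinite programming.

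# Appendix: Proofs of Theorems 1 and 2

Appendix A prepares two quantum subroutines, Appendix B analyzes APS, and Appendix C proves the lower bound. *Cost* refers to both queries and time.

## A Preliminary: quantum estimation and search

We use the following known results.

- **(Q1)** [18] If a circuit accepts input $i$ with probability $\rho_i$, then $|i\rangle\mapsto e^{\mathrm i\rho_i}|i\rangle$ can be implemented to error $\delta$ with $O(\log(1/\delta))$ uses of the circuit and its inverse. The same holds for the controlled and inverse maps.
- **(Q2)** Phase estimation finds an eigenphase to within $\alpha$, with probability $1-\delta$, from $O(\alpha^{-1}\log(1/\delta))$ controlled applications.
- **(Q3)** [19, 20] Suppose a circuit accepts with probability $\rho$. Then $O(k)$ uses estimate $\rho$ to within $O(\sqrt\rho/k+1/k^2)$ with probability at least $8/\pi^2$. If $0<\rho\le1/2$ and $k\ge1/\sqrt{2\rho}$, amplitude amplification with a uniformly random number of iterations below $k$ accepts with probability at least $1/4$. It preserves the law of the output conditioned on acceptance.
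- **(Q4)** [21] Let $q\ge4$ be even, and let $S$ be a sum of $q$-wise independent variables in $[0,1]$. Then $\Pr(|S-\mathbb ES|\ge a)\le8\big((q\,\mathbb ES+q^2)/a^2\big)^{q/2}$.

**Lemma A.1.** *Let $d\in\mathbb R^N$ be stored with a tree of partial sums of $|d|$, and let $\alpha>0$, $\delta\in(0,1)$ and $k=1+\|d\|/\alpha$. There is a circuit of cost $k\,\mathrm{polylog}(Nk/\delta)$ whose output on input $i$ is within total variation distance $\delta$ of a variable $X$ with*
$$\mathbb EX=(Bd)_i,\qquad |X-(Bd)_i|\le\alpha .$$

*Proof.* Assume $d\ne0$. Draw $j$ with probability $|d_j|/\|d\|$ and accept with probability $(1+\operatorname{sign}(d_j)B_{ij})/2$. The overall acceptance probability $\rho$ satisfies $(Bd)_i=\|d\|(2\rho-1)$. Let $\rho'$ be the nearest point to $\rho$ in the grid $2\pi2^{-b}\mathbb Z$.

Suppose first that we could apply the phase $e^{\mathrm i\rho'}$ exactly. Choose a uniform sign $s$ and a uniform grid point $\varphi$ modulo $2\pi$. Estimate the phase $s\rho'+\varphi$ to within $\frac18\min\{1,\alpha/\|d\|\}$, with failure probability $\delta/4$. Subtract $\varphi$, multiply by $s$, and let $\hat\rho$ be the representative in $(-\pi,\pi]$.

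The phase $s\rho'+\varphi$ is independent of $s$, so the error $\hat\rho-\rho'$ is symmetric conditionally on success. For $b=O(\log(k/\delta))$, the output $\|d\|(2\hat\rho-1)$ therefore has conditional error at most $\alpha/2$ and conditional bias at most $\alpha\delta/4$. Mixing its conditional law with a point mass at $(Bd)_i\pm\alpha$, of weight at most $\delta/4$, removes the bias. Finally, replacing the exact phase by the one from (Q1) changes the law by at most $\delta/4$, at a logarithmic increase in cost. ∎

**Lemma A.2.** *Suppose a circuit accepts $i\in\{1,\dots,N\}$ with probability $\rho_i$, and let $M=\sum_i\rho_i$. With probability $1-\delta$, one can list a set containing every $i$ with $\rho_i\ge3/4$ using $\sqrt{N(1+M)}\,\mathrm{polylog}(N/\delta)$ calls. The same bound holds for the size of the set.*

*Proof.* By (Q3) and taking medians, $O(\sqrt N\log(1/\delta))$ calls give, with probability $1-\delta/2$, a power of two $k_0\le2N$ with $M\le k_0=O(1+M)$.

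Run phases $k=k_0,k_0/2,\dots,1$. Phase $k$ consists of $O(k\log(N/\delta))$ trials. Each trial amplifies the following circuit: pick $i$ uniformly, and accept if $i$ is unlisted, the given circuit accepts, and a fair coin shows heads. The number of iterations is uniform below $\lceil\sqrt{2N/k}\rceil$. An accepted index is added to the list. The number of calls is as stated.

Fix $i$ with $\rho_i\ge3/4$. Let $M'$ be the sum of $\rho_j$ over unlisted $j$, which is nonincreasing. If $i$ is never listed, there is a first phase $k$ that ends with $M'>k/2$, and then $k/2<M'\le k$ throughout that phase. Whenever $M'$ is in this range and $i$ is unlisted, a trial lists $i$ with probability at least $3/(16k)$, by (Q3). A union bound over $k$ and $i$ finishes the proof. ∎

## B Proof of Theorem 1

Set $\eta=\Lambda^{-c_0}$ for a large absolute constant $c_0$, so that in particular $\eta\le1/392$. We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$ **that does not depend on $c_0$**. Put
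$$\delta=(NT)^{-10},\qquad \bar V=(1+\log T)\big(5\log(5N)+1\big),\qquad R=4\bar V+16,$$
so that $R\lesssim1$. For $t\le0$, let $\theta_t=G_t=0$ and $z_t=\mathbf 1/N$.

We first invert (2). The reciprocal of the power series $\sum_{k\ge0}\zeta^k/(k+1)$ is
$$\frac{-\zeta}{\log(1-\zeta)}=\int_0^1(1-\zeta)^s\,ds=:\sum_{k\ge0}a_k\zeta^k .$$
For $0<s<1$, the nonconstant coefficients of $(1-\zeta)^s$ are negative and sum to $-1$. Hence
$$\theta_t=-\eta\sum_{k\ge0}a_kG_{t-k},\qquad \sum_{k\ge0}|a_k|=2.\tag{4}$$
Note that $z_1,\dots,z_\tau$ are determined by $\hat d_1,\dots,\hat d_{\tau-1}$.

In Steps 1 and 2 we fix $\tau$, condition on these earlier estimates, and assume
$$\|z_s\|\le R\quad(s\le\tau),\qquad \sum_{\sigma<\tau}\frac{\ell_\sigma\|\hat d_\sigma\|}{r_\sigma}\lesssim T.\tag{5}$$
Step 4 verifies this assumption by induction.

### Step 1: Evaluating the history of one coordinate

**Lemma B.1.** *There are numbers $\omega_1,\dots,\omega_T\ge0$, depending only on $T$, with $\sum_\sigma\omega_\sigma^2\lesssim1$ and the following property. For $1\le p\lesssim T$, there is a circuit $\mathrm{Eval}_p$ of cost $\lesssim pT$ whose output on input $i$ is within total variation distance $\delta$ of a sequence $\zeta_s=\xi_sz_s(i)$, $1\le s\le\tau$, such that*
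$$|\mathbb E\xi_s-1|\le T^{-2},\qquad|\xi_s-1|\le\frac1{2p},\qquad|\xi_s-\xi_{s'}|\le\frac{\omega_\sigma}p\quad\text{whenever } s,s'\in I_\sigma.\tag{6}$$

*Proof.* For each $\sigma<\tau$, use Lemma A.1 to estimate $(B\hat d_\sigma)_i$ to within $r_\sigma/(p\ell_\sigma)$. By (5), this costs $\lesssim pT$. We take the total variation errors small enough that they sum to at most $\delta$ over all uses below, and we work with the ideal unbiased estimates.

Substituting these estimates in M.1 and (4) gives unbiased estimates $\hat\theta_s$ of $\theta_s(i)$ for all $s\le\tau$. The convolution takes $\lesssim T$ operations by the fast Fourier transform.

*Size of the errors.* The error in $G_t(i)$ is a sum of one component for each scale $\lambda$. As a function of $t$, this component is affine on each cell $(j\lambda,(j+1)\lambda]$. Its magnitude is at most $2\sqrt{\lambda/T}/p$, and the magnitude of its slope is at most $\sqrt{\lambda/T}/(p\lambda)$. Summing over $\lambda$ bounds the error in $G_t(i)$ by $7/p$. So $|\hat\theta_s-\theta_s(i)|\le14\eta/p$ by (4).

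*Oscillation of the errors.* For an interval $I$, define
$$\Omega_\lambda(I)=\sqrt{\lambda/T}\cdot\begin{cases}\operatorname{diam}(I)/\lambda&\text{if $I$ lies in one cell of length $\lambda$},\\4&\text{otherwise,}\end{cases}$$
and set
$$\omega_\sigma=\sum_{k=0}^T|a_k|\sum_{\lambda}\Omega_\lambda(I_\sigma-k).$$
By (4), the error $\hat\theta_s-\theta_s(i)$ varies by at most $\eta\omega_\sigma/p$ on $I_\sigma$.

Fix $k$, $\lambda$ and a scale $\ell$, and sum $\Omega_\lambda(I_\sigma-k)^2$ over the times $\sigma$ of scale $\ell$. An interval inside a cell contributes at most $\operatorname{diam}(I_\sigma)/T\le3\ell/T$, so such intervals contribute at most $3$ in total. Every other interval crosses one of at most $2T/\lambda$ cell boundaries. By (T2), these contribute at most $2\cdot(2T/\lambda)\cdot16\lambda/T=64$. Minkowski's inequality and (4) now give $\sum_\sigma\omega_\sigma^2\le4\cdot67\,(J+1)^3$.

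*Exponentiation.* Take independent copies $\hat\theta^{(0)},\dots,\hat\theta^{(2J)}$ of the estimated sequence, and output
$$\zeta_s=\frac{e^{\hat\theta_s^{(0)}}}N\sum_{k=0}^{2J}\frac1{k!}\prod_{j=1}^k\big(\hat\theta^{(j)}_s-\hat\theta_s^{(0)}\big).$$
Then $\xi_s=\Phi(\chi)$, where $\chi_j=\hat\theta_s^{(j)}-\theta_s(i)$ and
$$\Phi(\chi)=e^{\chi_0}\sum_{k=0}^{2J}\frac1{k!}\prod_{j=1}^k(\chi_j-\chi_0).$$
We have $\Phi(0)=1$. On the cube $\|\chi\|_\infty\le1/2$, the function $\Phi$ is Lipschitz for the sup norm with constant $3e^{3/2}<14$. Since $\eta\le1/392$, the last two bounds in (6) follow. By independence and unbiasedness,
$$\mathbb E[\xi_s\mid\chi_0]=e^{\chi_0}\sum_{k=0}^{2J}\frac{(-\chi_0)^k}{k!},$$
which is within $2^{-2J}=T^{-2}$ of $1$. ∎

### Step 2: Accuracy and cost of the E step

For a scalar sequence $\zeta$, define $\mu_\tau[\zeta]$ and $d_\tau[\zeta]$ as in Section 2.2. Let $\sigma=\tau^-$. For positive $\zeta$, put
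$$w_\tau[\zeta]=\begin{cases}\mu_\tau\big[|\zeta-\zeta_\sigma|\big]+\mu_\sigma\big[|\zeta-\zeta_\sigma|\big]+2\omega_\sigma\zeta_\sigma&\text{if }\sigma\ge1,\\ \mu_\tau[\zeta]&\text{if }\sigma=0.\end{cases}$$
The envelope in Algorithm 1 is $w_\tau(i)=w_\tau[z(i)]$, where $z(i)$ is the sequence $(z_s(i))_s$. Clearly $|d_\tau(i)|\le w_\tau(i)$. Let $W_\tau=\sum_iw_\tau(i)$. Under (5), $W_\tau\lesssim1$.

If $\zeta$ satisfies (6) and $\sigma\ge1$, then for $s\in(\sigma^-,\tau]$, by (T3),
$$\big|(\zeta_s-\zeta_\sigma)-(z_s(i)-z_\sigma(i))\big|\le\frac{|z_s(i)-z_\sigma(i)|}{2p}+\frac{\omega_\sigma z_\sigma(i)}p .$$
Averaging over the two blocks gives
$$|d_\tau[\zeta]-d_\tau(i)|\le\frac{w_\tau(i)}p,\qquad \frac{w_\tau(i)}6\le w_\tau[\zeta]\le3w_\tau(i).\tag{7}$$
For $\sigma=0$, these bounds follow directly from (6).

We can now specify the E step completely.

- A *coarse estimate* is $\hat w=6w_\tau[\zeta]$, with $\zeta$ from $\mathrm{Eval}_1$. For the ideal output, $w_\tau(i)\le\hat w\le18w_\tau(i)$.
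- The $U_i$ are uniform on the multiples of $2^{-\Lambda}$ in $(0,1]$. They are $q$-wise independent for a sufficiently large even $q=\Theta(\Lambda)$, and are generated by a random polynomial over $\mathbb F_{2^\Lambda}$.
- Step E.1 applies Lemma A.2 to the circuit that accepts $i$ when $2\hat w\ge hU_i$.
- Step E.2 draws a fresh coarse estimate, sets $p=\max\{1,\sqrt{\hat w/h}\}$, and takes $X_i=d_\tau[\zeta]$ from a fresh run of $\mathrm{Eval}_p$.

**Lemma B.2.** *Under (5), the following hold with probability at least $1-1/(3T)$.*

*(a) $\ell_\tau|\langle b,\hat d_\tau-d_\tau\rangle|\lesssim W_\tau+r_\tau$ for $b=c$ and for every row $b$ of $B$.*

*(b) $\|\hat d_\tau\|\lesssim W_\tau+r_\tau$, and $\hat d_\tau\ge0$ if $\tau^-=0$.*

*(c) The E step costs $\lesssim\sqrt N\,T\,\ell_\tau(1+W_\tau/r_\tau)$.*

*Proof.* We drop the index $\tau$ and write $w_i=w_\tau(i)$. For the analysis, draw ideal variables $X_i$ for all $i$, independently of each other, of $U$ and of the search. With probability at least $1-2N\delta$, the runs in E.2 agree with the ideal ones. By (7),
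$$|X_i-d(i)|\le\min\{w_i,\sqrt{hw_i}\},\qquad|X_i|\le2w_i .$$

If $2w_i\ge hU_i$, the test accepts $i$ with probability at least $1-\delta$, so $i$ is listed when Lemma A.2 succeeds. If $2w_i<hU_i$, formula (3) gives zero in any case. Thus (3) holds for every $i$.

Let $K$ be the number of $i$ with $36w_i\ge hU_i$. Its mean is at most $36W/h$, so $K\lesssim1+W/h$ by (Q4). This bound and the concentration bounds below can be arranged to fail with total probability at most $\delta$.

(a) Here $\|b\|_\infty\le1$. Hoeffding's inequality gives $|\langle b,X-\mathbb EX\rangle|\lesssim\sqrt{hW}$. By (5) and (6), $\|\mathbb EX-d\|\le2RT^{-2}\lesssim h$.

Now condition on $X$. Only the indices with $|X_i|<h$ are changed by (3). Split them according to the sign of $b_iX_i$, and apply (Q4) to each of the two sums of the variables $|b_i|\mathbf 1\{|X_i|\ge hU_i\}$. Each sum has mean at most $2W/h$. The discreteness of the $U_i$ causes a total bias of at most $hN2^{-\Lambda}\le h$. Therefore $|\langle b,\hat d-X\rangle|\lesssim\sqrt{hW}+h$. Since $h=r/\ell^2$, we have $\sqrt{hW}+h\le2(W+r)/\ell$, which proves (a).

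(b) We have $\|\hat d\|\le2W+hK\lesssim W+r$. If $\tau^-=0$, every $X_i$ is positive.

(c) The acceptance probabilities sum to at most $K+N\delta$. Hence E.1 makes $\lesssim\sqrt{N(1+W/h)}$ calls to $\mathrm{Eval}_1$ and lists at most that many indices. The precisions $p$ used in E.2 sum to at most the length of the list plus
$$\sum_i\sqrt{18w_i/h}\le\sqrt{18NW/h}.$$
Storing $\hat d$ takes time nearly linear in the length of the list. Finally, $\sqrt{1+W/h}\le\ell(1+W/r)$. ∎

### Step 3: Slow motion on every time-scale

Let $V(v,z)=\sum_i\big(v_i\log(v_i/z_i)-v_i+z_i\big)\ge0$. We use three standard facts:
$$\langle\log z-\log z',z-v\rangle=V(v,z)-V(v,z')+V(z,z'),\tag{8}$$
$$\|z-z'\|^2\le2R\,V(z,z')\quad\text{if }\|z\|,\|z'\|\le R,\tag{9}$$
$$\|z\|\le2V(v,z)+2\|v\|\log2.\tag{10}$$
Identity (8) is a direct computation. Inequality (9) follows from Taylor's formula and $\sum_iy_i^2/z_i\ge\|y\|^2/\|z\|$. Inequality (10) restates $V(v,z/2)\ge0$.

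Put $f_k=1/(k(k+1))$, so that $\sum_{k\ge1}f_k=1$. For a horizon $u\le T$, define the dissipation
$$\mathcal D_u=\sum_{0\le s<t\le u}f_{t-s}\,V(z_t,z_s).$$
For $1\le\tau\le u$, let $D_\tau$ be the $\ell_1$-diameter of $\{z_s:s\in I_\tau,\ s\le u\}$. Let $D_0=2R$.

**Lemma B.3.** *If $\|z_t\|\le R$ for all $t\le u$, then*
$$\sum_{\tau=0}^uD_\tau^2+\sum_{\tau=1}^uW_\tau^2\lesssim1+\mathcal D_u .$$

*Proof.* For an interval $I\subset[0,u]$, let $\bar z_I$ be the average of $z_s$ over $I$, and let
$$\mathcal E(I)=\sum_{s<t\text{ in }I}\frac{\|z_t-z_s\|^2}{(t-s)^2}.$$
If $I'\subset I$ and $|I'|\ge|I|/3$, Jensen's inequality gives
$$\|\bar z_I-\bar z_{I'}\|^2\le\frac3{|I|^2}\sum_{s,t\in I}\|z_t-z_s\|^2\le6\,\mathcal E(I).$$
Every point of $I$ is reached by at most $J+1$ halvings, each keeping at least a third of the points. So the squared diameter of the trajectory on $I$ is at most $24(J+1)^2\mathcal E(I)$. By (T2) and (9),
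$$\sum_{\tau=1}^uD_\tau^2\le48(J+1)^3\,\mathcal E([0,u])\lesssim\mathcal D_u .$$

With $\sigma=\tau^-$ and $\omega_0=0$, we have $W_\tau\le2D_\sigma+2R\omega_\sigma$. The bound on $\sum_\tau W_\tau^2$ now follows from (T3) and $\sum_\sigma\omega_\sigma^2\lesssim1$. ∎

**Lemma B.4.** *Let $c_0$ be sufficiently large, and suppose that conclusion (a) of Lemma B.2 holds for all $\tau<u$. Then $\|z_t\|\le R/2$ for all $t\le u$, and $\sum_{\tau\le u}W_\tau^2\lesssim1$. Moreover,*
$$\sum_{t=1}^u\langle F(z_t),z_t-v\rangle\le\frac{\bar V+1}\eta\qquad\text{for all }v\ge0\text{ with }\|v\|\le5.\tag{11}$$

*Proof.* We use induction on $u$, starting from $\|z_0\|=1$. Put $g_t=G_t-G_{t-1}$ and $b_\tau=B(\hat d_\tau-d_\tau)$. By hypothesis, $\ell_\tau\|b_\tau\|_\infty\lesssim W_\tau+r_\tau$ for $\tau<u$. By (1),
$$G_t=tc+B\Big(\sum_{s=1}^{t-1}z_s+\mu_{t-1}\Big)+\sum_{\tau\in\mathcal A(t)}(t-\tau^-)\,b_\tau.\tag{12}$$

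*A preliminary bound on $z_u$.* By induction, $\|z_t\|\le R/2$ for $t<u$. It follows directly from the definition that $W_\tau\lesssim1$ for $\tau<u$. Since $t-\tau^-\le2\ell_\tau$ in (12), we get $\|g_t\|_\infty\lesssim1$ for $t\le u$. By (4),
$$\|\theta_u-\theta_{u-1}\|_\infty\le2\eta\max_{t\le u}\|g_t\|_\infty\le\log2$$
for large $c_0$. Thus $\|z_u\|\le R$, and Lemma B.3 applies.

*The Lyapunov inequality.* For any sequence $y$ that vanishes at times $t\le0$,
$$\sum_{t=1}^u\sum_{k\ge1}f_k\,(y_t-y_{t-k})=\sum_{s=1}^u\frac{y_s}{u-s+1}.\tag{13}$$
Taking $y=\theta$ and differencing in $u$, we see from (2) that
$$\sum_{k\ge1}f_k(\theta_t-\theta_{t-k})=-\eta g_t .$$
Take the inner product with $z_t-v$, apply (8), and sum over $t\le u$. Then use (13) with $y_t=V(v,z_t)-V(v,z_0)$. We have $V(v,z_0)\le5\log(5N)+1$ when $\|v\|\le5$. Dropping nonnegative terms gives
$$V(v,z_u)+\mathcal D_u+\eta\sum_{t=1}^u\langle g_t,z_t-v\rangle\le\bar V.\tag{14}$$

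*The errors.* By (12), $g_t=F(z_t)+e_t-e_{t-1}$, where $e_0=0$ and
$$e_t=B(\mu_{t-1}-z_t)+\sum_{\tau\in\mathcal A(t)}(t-\tau^-)\,b_\tau .$$
Summation by parts gives
$$\sum_{t=1}^u\langle e_t-e_{t-1},z_t-v\rangle=\langle e_u,z_u-v\rangle-\sum_{t=1}^{u-1}\langle e_t,z_{t+1}-z_t\rangle.\tag{15}$$
The boundary term is $\lesssim1$ in absolute value. Both $\|\mu_{t-1}-z_t\|$ and $\|z_{t+1}-z_t\|$ are at most $D_{t-1}$. So the first part of $e_t$ contributes at most $\sum_\tau D_\tau^2$ to the last sum.

For the second part, fix $\tau\le u-2$ and let $t_1=\min\{\tau+\ell_\tau,u-1\}$. The vector paired with $b_\tau$ is
$$\sum_{t=\tau+1}^{t_1}(t-\tau^-)(z_{t+1}-z_t)=\sum_{s=\tau^-+1}^{t_1}\big(z_{t_1+1}-z_{\max\{s,\tau+1\}}\big).$$
Its norm is at most $2\ell_\tau D_\tau$, so its contribution is $\lesssim(W_\tau+r_\tau)D_\tau$.

By Cauchy–Schwarz, (T1) and Lemma B.3, the absolute value of (15) is $\lesssim1+\mathcal D_u$. The implied factor does not depend on $u$, $v$ or $\eta$. For large $c_0$, multiplying by $\eta$ makes this at most $(1+\mathcal D_u)/2$. Then (14) yields
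$$V(v,z_u)+\tfrac12\mathcal D_u+\eta\sum_{t=1}^u\langle F(z_t),z_t-v\rangle\le\bar V+1 .$$

This proves (11). For $v=z^*$, the sum is nonnegative by Lemma 2.1(i). Hence $\mathcal D_u\le2\bar V+2$, and (10) gives $\|z_u\|\le2\bar V+8=R/2$. Lemma B.3 then gives $\sum_{\tau\le u}W_\tau^2\lesssim1$. ∎

### Step 4: Combining the two steps

Suppose the conclusions of Lemma B.2 hold at all times before $u$. By Lemma B.4, Cauchy–Schwarz and (T1),
$$\sum_{\tau\le u}\ell_\tau\Big(1+\frac{W_\tau}{r_\tau}\Big)=T\sum_{\tau\le u}\big(r_\tau^2+r_\tau W_\tau\big)\lesssim T.\tag{16}$$
Together with Lemma B.2(b) and the bound on $\|z_t\|$, this verifies (5) at time $u$. The constants do not grow with $u$, because the second condition in (5) affects only the cost in Lemma B.2. By induction and a union bound, the conclusions of Lemma B.2 hold at all $T$ times with probability at least $2/3$. We work on this event.

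*Cost.* By Lemma B.2(c) and (16), the total cost is $\lesssim\sqrt N\,T^2$. The numbers $a_k$ and $\omega_\sigma$ can be computed in advance in time $\lesssim T^2$. We stop the algorithm if it exceeds this budget, so the bound holds in the worst case.

*Accuracy.* Since $T^-=0$, we have $d_T=\bar z:=T^{-1}\sum_{t=1}^Tz_t$. The summands in (11) are affine in $z_t$, so
$$\langle F(\bar z),\bar z-v\rangle\le\gamma_0:=\frac{\bar V+1}{\eta T}\qquad\text{for all }v\ge0\text{ with }\|v\|\le5 .$$
Taking $v=0$ gives $\langle c,\bar z\rangle\le\gamma_0$. Taking $v$ to be $z^*$ plus a coordinate vector, and using Lemma 2.1(i), gives $F(\bar z)\ge-\gamma_0\mathbf 1$.

By Lemma B.2(a) and (b) at $\tau=T$, the vector $\hat d_T$ is nonnegative and satisfies the same two inequalities with $\gamma=\Lambda^{O(1)}/T$ in place of $\gamma_0$. Choose a power of two $T=\varepsilon^{-1}\mathrm{polylog}(N/\varepsilon)$ such that $48\gamma\le\varepsilon$. Lemma 2.1(ii) shows that the output is an $\varepsilon$-equilibrium. ∎

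## C Proof of Theorem 2

Let $Q(f)$ denote bounded-error quantum query complexity. We use the composition theorem $Q(f\circ g)=\Theta(Q(f)Q(g))$, which holds for partial Boolean functions [22, 23, 24]. We apply it to three problems.

- The parity of $k$ bits requires $\Omega(k)$ queries [25].
- Deciding which half of a $g$-bit string contains its unique $1$ requires $\Omega(\sqrt g)$ queries, by the hybrid argument of [26].
- For even $L$, deciding whether $L$ signs sum to $0$ or to $2$ requires $\Omega(L)$ queries [27].

Replacing $A$ by $-A^\top$ if necessary, assume $m\ge n$. Put $L=2\lfloor1/(4\varepsilon)\rfloor$ and $\beta=2/L$, so that $4\varepsilon\le\beta\le8\varepsilon\le1/2$. Let $k$ be the least power of two with $k\ge32\beta^{-2}\log(10L)$, and let $g=2\lfloor m/(2k)\rfloor$.

### Step 1: A hard search problem

The input is a sign matrix $Z$ with $L$ columns and $k$ groups of $g$ rows. Each group contains exactly one *special* row, whose sum is $2$. All other rows sum to $0$.

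Finding all special rows determines the parity of the number of groups whose special row lies in the first half. This function is the composition of the three problems above. So finding all special rows requires $\Omega(k\sqrt g\,L)$ queries.

### Step 2: An equilibrium reveals many special rows

Apply independent uniform permutations to the entries of each row, to the rows within each group, and to the groups. Let $H$ be a $k\times k$ Hadamard matrix whose first column is all ones.

Form a game from the permuted matrix by appending two columns for each $j=2,\dots,k$. A row in the $a$-th group has entries $\beta+H_{aj}/2$ and $\beta-H_{aj}/2$ in these columns. The game has $kg\le m$ rows and $L+2k-2\le n$ columns. Pad it to size $m\times n$ with duplicate rows and columns, and merge the weights of duplicates in any output. A query to this game costs $O(1)$ queries to $Z$.

Consider the uniform distribution on the special rows. It earns exactly $\beta$ against each appended column. Against each of the first $L$ columns, it earns the average of $k$ independent signs of mean $\beta$. By Hoeffding's inequality, the value of the game is at least $3\beta/4$ with probability at least $1-Le^{-k\beta^2/32}\ge0.9$.

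Thus, with probability at least $0.6$, the algorithm returns a strategy $x$ that earns at least $3\beta/4-\varepsilon\ge\beta/2$ against every column. Averaging over the first $L$ columns shows that $x$ puts mass at least $1/2$ on the special rows.

Let $p_a$ be the mass that $x$ puts on the $a$-th group. The appended columns force $|\sum_aH_{aj}p_a|\le\beta$ for $j\ge2$. By Parseval's identity,
$$\sum_ix_i^2\le\sum_ap_a^2\le\frac1k+\beta^2\le2\beta^2 .$$
List the rows with $x_i\ge1/(4k)$. There are at most $4k$ of them. The listed special rows carry mass at least $1/4$, so by Cauchy–Schwarz there are at least $1/(32\beta^2)$ such rows.

### Step 3: Recovering all special rows

After the permutations within rows and within groups, the $k$ groups are independent and identically distributed. The game is therefore independent of the permutation of the groups. It follows that each fixed special row of $Z$ is listed with probability at least
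$$\frac{0.6}{32\beta^2k}=\Omega\Big(\frac1{\log(1/\varepsilon)}\Big).$$
Hence $O(\log^2(1/\varepsilon))$ independent repetitions list all special rows with probability at least $2/3$. We identify them by reading every listed row in full.

If the equilibrium algorithm makes $q$ queries, Step 1 now implies
$$(q+kL)\log^2(1/\varepsilon)=\Omega(k\sqrt g\,L).$$
For large $C$, the assumption on $m$ makes $g$ exceed a sufficiently large constant times $\log^4(1/\varepsilon)$, so the term $kL$ can be absorbed. Finally,
$$k\sqrt g\,L=\Omega\big(\sqrt{mk}\,L\big)=\Omega\big(\sqrt m\,\varepsilon^{-2}\log^{1/2}(1/\varepsilon)\big),$$
and therefore $q=\Omega\big(\sqrt m\,\varepsilon^{-2}\log^{-3/2}(1/\varepsilon)\big)$. ∎
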